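# Universally Consistent Learning from Strongly Mixing Sequences without a Mixing Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** No rule for regression, classification or density estimation is consistent for all stationary ergodic sequences. The known positive results for strongly mixing ($\alpha$-mixing) sequences tie the smoothing parameter to a rate of mixing. We show that no rate is needed. With fixed deterministic parameter sequences, regularized least squares, support vector machines, partitioning estimates and kernel density estimates are almost surely consistent for every strictly stationary strongly mixing sequence. For kernel density estimates in $\mathbb R^d$ with bandwidths $h_n\to0$, this holds if and only if $nh_n^d$ grows at least like a positive power of $n$. The main tool is a trimmed law of large numbers in Hilbert spaces, in which the mixing coefficient affects only the amount of trimmed mass.

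**Keywords.** Strong mixing, universal consistency, reproducing kernel Hilbert spaces, density estimation.

## 1. Introduction

Consider the regularized least squares rule
$$
f_n=\operatorname*{arg\,min}_{f\in\mathcal H_K}\Big\{\frac1n\sum_{t=1}^n(f(X_t)-Y_t)^2+\lambda_n\|f\|_K^2\Big\},\tag{1}
$$
where $\mathcal H_K$ is a reproducing kernel Hilbert space (RKHS) and the observations $Z_t=(X_t,Y_t)$ form a strictly stationary sequence. For independent observations and a rich kernel, one sequence $(\lambda_n)$ makes this rule consistent for every distribution with bounded outputs. For ergodic observations no learning rule has this property [13]. We ask what happens in between: *is there a single learning rule that is consistent for every strongly mixing sequence?*

We show that there is, and that the usual rules suffice. Rule (1), with its output clipped, is almost surely consistent for all such sequences when $\lambda_n=n^{-\theta}$ and $0<\theta<\frac12$. The support vector machine is almost surely consistent when $\lambda_n\to0$ and $\lambda_n\log n\to\infty$. Dyadic partitioning estimates and kernel density estimates are almost surely consistent when $h_n\to0$ and
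$$
\liminf_{n\to\infty}\frac{\log(nh_n^d)}{\log n}>0.\tag{2}
$$
For kernel density estimates we also prove that (2) is necessary. Thus the standard polynomial bandwidths survive arbitrarily slow mixing, while the condition $nh_n^d\to\infty$ of the independent case [6] is not enough.

Earlier negative results concern ergodic sequences. Györfi and Lugosi [9] showed that kernel density estimates can fail for them, and Györfi, Morvai and Yakowitz [11] showed the same for partitioning estimates. Adams and Nobel [1] and Nobel [13] then ruled out every method, for density estimation and for regression and classification respectively. Consistency can be recovered under extra assumptions, such as conditional densities given the past [10] or a known Lipschitz bound on the regression function [18].

For strongly mixing sequences, the available results impose a rate. The local averaging theory in Györfi, Härdle, Sarda and Vieu [8] links the bandwidth to the decay of the mixing coefficients. Xu and Chen [17] treat regularized least squares under exponential decay, and Sun and Wu [15] allow polynomial decay. Steinwart, Hush and Scovel [14] prove that support vector machines are consistent with a regularization sequence that depends on the process, and give explicit sequences under polynomial decay. To our knowledge, the question above has remained open.

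The difficulty is already visible for a histogram with $N$ cells. The usual variance calculation bounds its expected $L^1$ error by a multiple of $\sqrt{N(\alpha(m)+m/n)}$, for any lag $m$. However slowly $N$ grows, some strongly mixing sequence makes this bound useless. For $\beta$-mixing sequences one can instead couple with independent variables [2], but Hilbert-valued strongly mixing sequences need not admit such an approximation [4]. We replace coupling by trimming. After a mass of order $\alpha(m)$ is removed from the empirical and true distributions, their means in a Hilbert space agree to almost the accuracy given by $n/m$ independent observations.

Section 2 recalls the mixing coefficients, and Section 3 describes the learning rules. Section 4 states the main results. Section 5 proves the general Hilbert space theorem, from which consistency is deduced in Section 6. Section 7 gives finite-sample bounds. Section 8 constructs the example showing that (2) is necessary.

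## 2. Measures of dependence

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let
$$
\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|,\qquad
\rho(\mathcal A,\mathcal B)=\sup_{U\in L^2(\mathcal A),\,V\in L^2(\mathcal B)}|\operatorname{corr}(U,V)|.
$$

**Definition 2.1.** Let $(Z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a standard Borel space $\mathcal Z$. Write $\alpha(m)$ and $\rho(m)$ for the coefficients between $\sigma(Z_t:t\le0)$ and $\sigma(Z_t:t\ge m)$. The sequence is *strongly mixing* if $\alpha(m)\to0$, and *$\rho$-mixing* if $\rho(m)\to0$.

Each of $\rho$-, $\beta$- and $\phi$-mixing implies strong mixing, which implies ergodicity [3]. We use two published facts about these coefficients.

**Lemma 2.2** ([3, Theorem 5.1]). *If the $\sigma$-fields $\mathcal A_k\vee\mathcal B_k$, $k\ge1$, are independent, then*
$$
\alpha\Big(\bigvee_k\mathcal A_k,\bigvee_k\mathcal B_k\Big)\le\sum_k\alpha(\mathcal A_k,\mathcal B_k),\qquad
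\rho\Big(\bigvee_k\mathcal A_k,\bigvee_k\mathcal B_k\Big)=\sup_k\rho(\mathcal A_k,\mathcal B_k).
$$

**Lemma 2.3** (Dehling and Philipp [5]). *There is an absolute constant $C_0$ with the following property. If $U$ and $V$ take values in a separable Hilbert space, have finite fourth moments, and are measurable with respect to $\mathcal A$ and $\mathcal B$ respectively, then*
$$
|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C_0\,\alpha(\mathcal A,\mathcal B)^{1/2}(\mathbb E\|U\|^4)^{1/4}(\mathbb E\|V\|^4)^{1/4}.
$$

Throughout, $\nu$ is the law of $Z_0$ and $\nu_n=\frac1n\sum_{t=1}^n\delta_{Z_t}$.

## 3. Overview of the learning rules

In supervised learning, $\mathcal Z=\mathcal X\times[-M,M]$. Let $\mu$ and $\mu_n$ be the marginals of $\nu$ and $\nu_n$ on $\mathcal X$. The regression function is $f_\nu(x)=\mathbb E[Y_0\mid X_0=x]$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\nu$ satisfies
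$$
\mathcal E(f)-\mathcal E(f_\nu)=\|f-f_\nu\|_{L^2(\mu)}^2.
$$

Let $K$ be a measurable positive semidefinite kernel on $\mathcal X$ with separable RKHS $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and assume $C_K=\sup_x\sqrt{K(x,x)}<\infty$. We write $\bar f_n$ for the function (1) clipped to $[-M,M]$. For labels in $\{-1,1\}$, the *support vector machine* predicts with the sign of
$$
g_n=\operatorname*{arg\,min}_{g\in\mathcal H_K}\Big\{\int(1-yg(x))_+\,d\nu_n+\lambda_n\|g\|_K^2\Big\}.
$$

For $\mathcal X=\mathbb R^d$, let $\mathcal P_k$ be the partition into half-open dyadic cubes of side $2^{-k}$. The *partitioning estimate* $r_n$ with width $h_n=2^{-k_n}$ equals, on each cube of $\mathcal P_{k_n}$, the average of the outputs observed there. It is zero on empty cubes.

Given a probability density $G$ on $\mathbb R^d$ and any bandwidth $h_n>0$, the *kernel density estimate* is
$$
p_n(x)=\frac1{nh_n^d}\sum_{t=1}^nG\Big(\frac{x-X_t}{h_n}\Big).
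$$
All parameter sequences are deterministic.

## 4. Universal consistency for strictly stationary strongly mixing sequences

**Theorem 4.1.** *Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary and strongly mixing, with $|Y_t|\le M$.*

*(a) Suppose that $\mathcal H_K$ is dense in $L^2(\mu)$, that $\lambda_n\to0$, and that $\lambda_n\ge n^{-\theta}$ for some $\theta<\frac12$ and all large $n$. Then $\|\bar f_n-f_\nu\|_{L^2(\mu)}\to0$ almost surely.*

*(b) Suppose that $\mathcal H_K$ is dense in $L^2(\mu)$, that $Y_t\in\{-1,1\}$, that $\lambda_n\to0$, and that $\lambda_n\log n\to\infty$. Then the misclassification probability of $\operatorname{sign}g_n$ under $\nu$ converges almost surely to the Bayes error.*

*(c) Suppose that $\mathcal X=\mathbb R^d$ and that $h_n=2^{-k_n}\to0$ satisfies (2). Then $\|r_n-f_\nu\|_{L^2(\mu)}\to0$ almost surely.*

**Theorem 4.2.** *Fix a probability density $G$ and bandwidths $h_n\to0$. The following are equivalent.*

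*(i) Condition (2) holds.*

*(ii) For every strictly stationary strongly mixing sequence in $\mathbb R^d$ with a marginal density $p$, we have $\|p_n-p\|_{L^1}\to0$ almost surely.*

*(iii) For every strictly stationary $\rho$-mixing sequence with marginal density $p=\mathbf 1_{[0,1]^d}$, we have $\|p_n-p\|_{L^1}\to0$ in probability.*

**Remark 1.** The Gaussian kernel on $\mathbb R^d$ satisfies the density assumption of Theorem 4.1 for every $\mu$. Neither theorem assumes smoothness of the target or the existence of joint densities. The outputs need not be conditionally independent given the inputs.

**Remark 2.** By [1, 13], strong mixing cannot be weakened to ergodicity in either theorem. We do not claim that the ranges of $\lambda_n$ in Theorem 4.1 are the largest possible.

The proofs are given in Sections 6 and 8. The positive statements all follow from the result of the next section.

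## 5. A trimmed law of large numbers in Hilbert spaces

**Theorem 5.1.** *For every $\eta\in(0,\frac12)$ there is a constant $C_\eta$ with the following property. Let $(Z_t)$ be strictly stationary and strongly mixing. Let $\xi$ be a measurable map from $\mathcal Z$ to a separable Hilbert space $H$, with $\sigma^2=\int\|\xi\|^2d\nu<\infty$. Fix $m\in\mathbb N$ and $\delta\in(0,1)$.*

*Then there are random nonnegative measures $\hat\nu_n\le\nu_n$ and $\tilde\nu_n\le\nu$, both of total mass $1-\Delta_n$, such that for every $n$,*
$$
\Big\|\int\xi\,d\hat\nu_n-\int\xi\,d\tilde\nu_n\Big\|\le\frac{C_\eta\,\sigma}{\sqrt\delta}\Big(\frac mn\Big)^{1/2-\eta}.\tag{3}
$$
*The trimmed mass satisfies*
$$
\mathbb E\Delta_n\le C_\eta(\alpha(m)+\delta)+\frac{2m}n,\qquad
\limsup_{n\to\infty}\Delta_n\le C_\eta(\alpha(m)+\delta)\quad\text{a.s.}\tag{4}
$$

The proof uses three classical devices: the ghost sample of Vapnik and Chervonenkis [16], a variance recursion over scales like the one Ibragimov [12] used under $\rho$-mixing, and the energy inequality of martingale theory [7]. Applying a covariance inequality separately at each scale would give a sum of mixing coefficients, which may diverge. We instead shrink the block sums so that all scales share one budget. Lemma 2.3 can then be applied to all scales at once.

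*Proof.* We may assume $\sigma>0$. Let $(Z_t')$ be an independent copy of $(Z_t)$, and put $\zeta_t=\xi(Z_t)-\xi(Z_t')$. Then $\mathbb E\|\zeta_t\|^2\le2\sigma^2$. By Lemma 2.2, the strong mixing coefficients of $(Z_t,Z_t')$ are at most $2\alpha(\cdot)$.

Choose an integer $b\ge3$ with $b^{2\eta}\ge6$, and set
$$
L_j=mb^j,\qquad \tau_j=m\sigma\sqrt{2/\delta}\,(6b)^{j/2}\qquad(j\ge0).
$$
A *block of level $j$* is any interval of $L_j$ integers. A block $B$ of level $j+1$ splits into consecutive blocks $B^1,\dots,B^b$ of level $j$, its *children*. We write $B'\preceq B$ if $B'$ is $B$ or one of its descendants.

**Step 1: Shrinking the block sums.** We define $u_B\in H$ and $\theta_B,A_B\in[0,1]$ by induction on the level. At level $0$, put
$$
v_B=\tau_0^{-1}\sum_{t\in B}\zeta_t,\qquad \bar A_B=0.
$$
At higher levels, put
$$
v_B=(6b)^{-1/2}\sum_{r=1}^bu_{B^r},\qquad \bar A_B=\frac1b\sum_{r=1}^bA_{B^r}.
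$$
In both cases, let $\theta_B$ be the largest $\theta\in[0,1]$ with $\bar A_B+\theta^2\|v_B\|^2\le1$, and set
$$
u_B=\theta_Bv_B,\qquad A_B=\bar A_B+\|u_B\|^2.
$$
Thus $A_B\le1$ and $\|u_B\|\le1$. Moreover, $\theta_B<1$ implies $A_B=1$.

For $t\in B$, let $w_{B,t}$ be the product of $\theta_{B'}$ over all $B'\preceq B$ containing $t$. If $B$ has level $j$, induction gives
$$
\sum_{t\in B}w_{B,t}\zeta_t=\tau_ju_B,\qquad |B|A_B=\sum_{B'\preceq B}|B'|\,\|u_{B'}\|^2.\tag{5}
$$
The maximal blocks $B'\preceq B$ with $\theta_{B'}<1$ are disjoint and cover every $t$ with $w_{B,t}<1$. Each satisfies $|B'|=|B'|A_{B'}$. Summing over them and using (5), we obtain
$$
\sum_{t\in B}(1-w_{B,t})\le|B|A_B.\tag{6}
$$

The vector $u_B$ is a function of $(Z_t,Z_t')_{t\in B}$. Exchanging the two sequences changes its sign and preserves its law, so $\mathbb Eu_B=0$.

**Step 2: A recursion over scales.** By stationarity, $e_j=\mathbb E\|u_B\|^2$ depends only on the level $j$ of $B$. The choice of $\tau_0$ gives $e_0\le\delta$. For a block $B$ of level $j+1$, put $c_j(r,s)=\mathbb E\langle u_{B^r},u_{B^s}\rangle$.

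In the expansion of $\mathbb E\|\sum_ru_{B^r}\|^2$, the terms with $|r-s|\le1$ contribute at most $3be_j$. Since $\|u_B\|\le\|v_B\|$,
$$
e_{j+1}\le\frac{e_j}2+\frac1{3b}\sum_{s\ge r+2}c_j(r,s).
$$
Fix $J\ge1$ and write $E_J=\sum_{j=0}^Je_j$, which is finite. Summing the recursion gives
$$
E_J\le2\delta+\frac2{3b}\sum_{s\ge r+2}\ \sum_{j<J}c_j(r,s).\tag{7}
$$

**Step 3: An energy inequality.** Fix a block of level $J$. Let $I$ range over its descendants of level $0$, and let $\operatorname{avg}_I$ denote the average over them. Write $B_j(I)$ for the ancestor of $I$ at level $j$. Define
$$
a_j(I)=\frac1b\sum_{r=1}^b\|u_{B_{j+1}(I)^r}\|^2,\qquad V(I)=\sum_{j<J}a_j(I).
$$
On a block $B$ of level $j+1$, the function $a_j$ is constant. By (5), the average of $\sum_{i\le j}a_i$ over that block is $\bar A_B\le1$. Hence
$$
\operatorname{avg}_IV(I)^2\le2\sum_{j<J}\operatorname{avg}_I\Big[a_j(I)\sum_{i\le j}a_i(I)\Big]\le2\operatorname{avg}_IV(I).
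$$
Since $\mathbb Ea_j(I)=e_j$, it follows that
$$
\operatorname{avg}_I\mathbb EV(I)^2\le2E_J.\tag{8}
$$

**Step 4: All covariances at once.** Fix $r,s$ with $s\ge r+2$. Let $\chi_j(I)=1$ if $B_j(I)$ is child number $r+1$ of $B_{j+1}(I)$, and $\chi_j(I)=0$ otherwise. These numbers are deterministic, and $\operatorname{avg}_I\chi_j(I)=1/b$. Define two random vectors in the Hilbert space $H^J$ by
$$
U^-(I)=\big(\chi_j(I)\,u_{B_{j+1}(I)^r}\big)_{j<J},\qquad
U^+(I)=\big(\chi_j(I)\,u_{B_{j+1}(I)^s}\big)_{j<J}.
$$
Both are centered, and $\|U^\pm(I)\|^2\le bV(I)$. The vector $U^-(I)$ depends only on times strictly before $I$, and $U^+(I)$ only on times strictly after $I$. Since $|I|=m$, Lemma 2.3 gives
$$
\sum_{j<J}\chi_j(I)c_j(r,s)=\mathbb E\langle U^-(I),U^+(I)\rangle\le C_0\,b\sqrt{2\alpha(m)\,\mathbb EV(I)^2}.
$$
Averaging over $I$, and using Jensen's inequality and (8), we get
$$
\sum_{j<J}c_j(r,s)\le2C_0b^2\sqrt{\alpha(m)E_J}.
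$$
There are at most $b^2/2$ pairs $(r,s)$. Therefore (7) yields
$$
E_J\le2\delta+C_0b^3\sqrt{\alpha(m)E_J}\le2\delta+\tfrac12E_J+\tfrac12C_0^2b^6\alpha(m).
$$
As $J$ was arbitrary,
$$
\sum_{j\ge0}e_j\le4\delta+C_0^2b^6\alpha(m).\tag{9}
$$

**Step 5: Arbitrary sample sizes.** Independently of both sequences, choose residues $s_j$ modulo $L_j$ as follows. The residue $s_0$ is uniform, and $s_{j+1}$ is uniform among the $b$ residues congruent to $s_j$ modulo $L_j$. The *grid blocks* of level $j$ are those whose first point is congruent to $s_j$. They form nested partitions of $\mathbb Z$ with a translation invariant law. Put
$$
T_t=\sum_{\text{grid blocks }B\ni t}\|u_B\|^2.
$$
Then $\mathbb ET_t=\sum_je_j$.

Consider the maximal grid blocks contained in $\{1,\dots,n\}$. They cover all but at most $2m$ of its points. There are at most $2b$ of each level, because the parent of each contains $1$ or $n$. Set $w_{n,t}=w_{B,t}$ on each such block $B$, and $w_{n,t}=0$ at the remaining points. By (5) and (6),
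$$
\sum_{t=1}^n(1-w_{n,t})\le2m+\sum_{t=1}^nT_t.\tag{10}
$$
If $n\ge m$, let $J$ be the largest level with $L_J\le n$. The choice of $b$ gives $(6b)^{J/2}\le(n/m)^{1/2+\eta}$. Hence, by (5),
$$
\Big\|\frac1n\sum_{t=1}^nw_{n,t}\zeta_t\Big\|\le\frac{2b}n\sum_{j\le J}\tau_j\le\frac{4b\tau_J}n\le\frac{4\sqrt2\,b\,\sigma}{\sqrt\delta}\Big(\frac mn\Big)^{1/2-\eta}.\tag{11}
$$
If $n<m$, all weights vanish and the final bound holds trivially.

**Step 6: Removing the ghost sample.** Let $\mathbb E'$ denote integration over $(Z_t')$ and the grid, with $(Z_t)$ held fixed. Define
$$
\hat\nu_n=\mathbb E'\Big[\frac1n\sum_{t=1}^nw_{n,t}\delta_{Z_t}\Big],\qquad
\tilde\nu_n=\mathbb E'\Big[\frac1n\sum_{t=1}^nw_{n,t}\delta_{Z_t'}\Big].
$$
These measures have equal mass. Since $0\le w_{n,t}\le1$, we have $\hat\nu_n\le\nu_n$ and $\tilde\nu_n\le\nu$. Inequality (3) follows from (11) and Jensen's inequality.

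By (10),
$$
\Delta_n\le\frac{2m}n+\frac1n\sum_{t=1}^n\mathbb E'T_t.
$$
By translation invariance, $\mathbb E'T_t$ is a fixed integrable function of the sequence $Z$ shifted by $t$. Its mean is bounded by (9). Taking expectations gives the first part of (4), and Birkhoff's ergodic theorem gives the second. ∎

## 6. Proofs of the consistency statements

For fixed $m$ and $\delta$, the right side of (3) is $O(n^{-1/2+\eta})$. In each proof below we first let $n\to\infty$. We then take $\delta=1/m$ and let $m\to\infty$, which makes $\limsup_n\Delta_n$ arbitrarily small. This involves only countably many null sets. The learning rules themselves do not depend on $m$ or $\delta$.

### 6.1. Regularized least squares

*Proof of Theorem 4.1(a).* Let $\psi(z)=(K_x,y)\in\mathcal H_K\oplus\mathbb R$ and $\xi(z)=\psi(z)\otimes\psi(z)$. Then $\|\xi\|\le C_K^2+M^2$, and for $f\in\mathcal H_K$,
$$
(f(x)-y)^2=\langle(f,-1)^{\otimes2},\xi(z)\rangle,\qquad\|(f,-1)^{\otimes2}\|=1+\|f\|_K^2.
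$$
Comparison with $f=0$ in (1) gives $\|f_n\|_K^2\le M^2/\lambda_n$.

Apply Theorem 5.1. The loss of $\bar f_n$ is at most $4M^2$ and at most the loss of $f_n$. Therefore
$$
\begin{aligned}
\mathcal E(\bar f_n)&\le4M^2\Delta_n+\int(f_n(x)-y)^2d\tilde\nu_n\\
&\le4M^2\Delta_n+\Big(1+\frac{M^2}{\lambda_n}\Big)\Big\|\int\xi\,d(\hat\nu_n-\tilde\nu_n)\Big\|+\int(f_n(x)-y)^2d\nu_n,
\end{aligned}\tag{12}
$$
where the last step uses $\hat\nu_n\le\nu_n$ and nonnegativity of the loss.

If $\eta<\frac12-\theta$, the middle term tends to zero. For each fixed $f\in\mathcal H_K$, the last term is at most $\int(f(x)-y)^2d\nu_n+\lambda_n\|f\|_K^2$. This converges almost surely to $\mathcal E(f)$ by the ergodic theorem. Letting $f$ run through a sequence converging to $f_\nu$ in $L^2(\mu)$, we find
$$
\limsup_n\mathcal E(\bar f_n)\le\mathcal E(f_\nu)+4M^2C_\eta(\alpha(m)+\delta)\quad\text{a.s.}
$$
The claim follows. ∎

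### 6.2. Support vector machines

*Proof of Theorem 4.1(b).* Let $\varphi(u)=\min\{2,(1-u)_+\}$. Then $\varphi(yg(x))$ is the hinge loss of $g$ clipped to $[-1,1]$. Comparison with $g=0$ gives $\|g_n\|_K^2\le1/\lambda_n$, so $|g_n|\le R_n:=(1+C_K)\lambda_n^{-1/2}$.

Fix $\varepsilon\in(0,1)$. Extend $\varphi$ from $[-R_n,R_n]$ by reflection to a $1$-Lipschitz function of period $4R_n$. By Jackson's theorem, it is uniformly within $\varepsilon$ of a trigonometric polynomial $\varphi_n$ whose frequencies are at most a constant $S=S(\varepsilon)$. This polynomial has $O(R_n)$ terms. Its coefficients are bounded by an absolute constant, since $|\varphi_n|\le3$.

Take
$$
\xi(z)=\bigoplus_{k\ge0}\frac{(yK_x)^{\otimes k}}{\sqrt{k!}},\qquad\text{so that}\quad\|\xi(z)\|^2\le e^{C_K^2}.
$$
Expanding in power series shows that each of $\cos(syg(x))$ and $\sin(syg(x))$ has the form $\langle a,\xi(z)\rangle$ with $\|a\|\le\exp(s^2\|g\|_K^2/2)$. Hence $\varphi_n(yg_n(x))=\langle a_n,\xi(z)\rangle$, where
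$$
\|a_n\|\le O(R_n)\exp\big(S^2/(2\lambda_n)\big)=n^{o(1)}.
$$
Theorem 5.1 with $\eta=\frac14$ gives, as in (12),
$$
\int\varphi(yg_n(x))\,d\nu\le2\Delta_n+2\varepsilon+o(1)+\int(1-yg_n(x))_+\,d\nu_n.
$$

As in Section 6.1, the upper limit of the last term is almost surely at most the infimum of the hinge risk over $\mathcal H_K$. By density, this equals the infimum over all measurable functions. Letting $m\to\infty$ and $\varepsilon\to0$, we see that the excess hinge risk of the clipped $g_n$ tends to zero almost surely. Clipping preserves signs, and excess misclassification probability is at most excess hinge risk [19]. ∎

### 6.3. Partitioning and kernel density estimates

**Lemma 6.1.** *Let $(Z_t)$ be strictly stationary and strongly mixing, with $\mathcal X=\mathbb R^d$, and let $g$ be bounded and measurable on $\mathcal Z$. Suppose that $0\le k_n$ and $2^{dk_n}\le n^{1-3\eta}$ for some $\eta\in(0,\frac13)$ and all large $n$. Then*
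$$
S_n(g):=\sum_{Q\in\mathcal P_{k_n}}\Big|\int g(z)\mathbf 1_Q(x)\,d(\nu_n-\nu)\Big|\to0\quad\text{a.s.}
$$

*Proof.* Assume $|g|\le1$. Apply Theorem 5.1 to the $\ell^2$-valued map
$$
\xi(z)=\Big(\frac{g(z)\mathbf 1_Q(x)}{k+1}\Big)_{k\ge0,\ Q\in\mathcal P_k},
$$
which satisfies $\|\xi\|^2\le2$. Fix $R\in\mathbb N$ and let $W=[-R,R)^d$. The cubes outside $W$ contribute at most $\mu_n(W^c)+\mu(W^c)$, which tends to $2\mu(W^c)$ almost surely.

There are $(2R)^d2^{dk_n}$ cubes inside $W$. Replacing $\nu_n-\nu$ by $\hat\nu_n-\tilde\nu_n$ changes their total contribution by at most $2\Delta_n$. By the Cauchy–Schwarz inequality, that contribution is therefore at most
$$
2\Delta_n+(2R)^{d/2}2^{dk_n/2}(k_n+1)\Big\|\int\xi\,d(\hat\nu_n-\tilde\nu_n)\Big\|=2\Delta_n+O(n^{-\eta/2}\log n).
$$
Let $n$, then $m$, then $R$ tend to infinity. ∎

*Proof of Theorem 4.1(c).* By (2), Lemma 6.1 applies to $(k_n)$. Let $\bar r_n$ be the conditional expectation of $f_\nu$ given $\mathcal P_{k_n}$ under $\mu$. On each cube $Q$,
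$$
r_n\,\mu_n(Q)=\int y\mathbf 1_Q\,d\nu_n,\qquad\bar r_n\,\mu(Q)=\int y\mathbf 1_Q\,d\nu.
$$
Since $|r_n|\le M$, it follows that
$$
\|r_n-\bar r_n\|_{L^1(\mu)}\le MS_n(1)+S_n(y)\to0\quad\text{a.s.}
$$
Martingale convergence gives $\bar r_n\to f_\nu$ in $L^1(\mu)$. All these functions are bounded by $M$, so convergence also holds in $L^2(\mu)$. ∎

*Proof of Theorem 4.2, (i) ⇒ (ii) ⇒ (iii).* Choose $\eta\in(0,\frac14)$ with $nh_n^d\ge n^{4\eta}$ for large $n$. Let $k_n$ be the largest integer with $2^{dk_n}\le n^{1-3\eta}$. Then $(2^{-k_n}/h_n)^d\le2^dn^{-\eta}\to0$.

Write $G_h=h^{-d}G(\cdot/h)$ and $\omega(s)=\sup_{|u|_\infty\le s}\|G(\cdot-u)-G\|_{L^1}$, so that $\omega(s)\to0$ as $s\to0$. In both $\mu_n$ and $\mu$, move the mass of each cube of $\mathcal P_{k_n}$ to its lower corner. This gives
$$
\|p_n-G_{h_n}*p\|_{L^1}\le2\omega(2^{-k_n}/h_n)+S_n(1),
$$
which tends to zero almost surely by Lemma 6.1. Also $G_{h_n}*p\to p$ in $L^1$, which proves (ii). Statement (iii) is a special case of (ii). ∎

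## 7. Learning rates for arbitrary decay of the mixing coefficient

Let $D(\lambda)=\inf_{f\in\mathcal H_K}\{\|f-f_\nu\|_{L^2(\mu)}^2+\lambda\|f\|_K^2\}$ be the approximation error.

**Theorem 7.1.** *Let $(Z_t)$ be strictly stationary and strongly mixing, let $\eta\in(0,\frac12)$, and let $1\le m\le n$.*

*(a) For every measurable partition $\mathcal P$ of $\mathcal Z$ into $N$ cells,*
$$
\mathbb E\sum_{Q\in\mathcal P}|\nu_n(Q)-\nu(Q)|\le C\Big[\alpha(m)+\big(N(m/n)^{1-2\eta}\big)^{1/3}\Big].
$$

*(b) For rule (1) with $\lambda_n=\lambda\in(0,1]$,*
$$
\mathbb E\|\bar f_n-f_\nu\|_{L^2(\mu)}^2\le D(\lambda)+C\Big[\alpha(m)+\big(\lambda^{-2}(m/n)^{1-2\eta}\big)^{1/3}\Big].
$$

*The constant depends only on $\eta$ in (a), and only on $\eta$, $M$ and $C_K$ in (b).*

*Proof.* In each case let $x$ be the quantity under the cube root. The left sides are bounded, so we may assume $x<1$. Take $\delta=x^{1/3}$, and note that $m/n\le x\le\delta$.

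For (a), use $\xi=(\mathbf 1_Q)_{Q\in\mathcal P}$, which has norm one. As in Lemma 6.1, the sum is at most $2\Delta_n+C_\eta\sqrt{x/\delta}$. Now apply (4).

For (b), take expectations in (12). The middle term is at most $C\sqrt{x/\delta}$. The expectation of the last term is at most $\mathcal E(f)+\lambda\|f\|_K^2$ for every fixed $f\in\mathcal H_K$. Apply (4) and take the infimum over $f$. ∎

The mixing coefficient is thus not multiplied by any power of $N$ or $1/\lambda$. For example, take $\lambda_n=n^{-\theta}$ with $0<\theta<\frac12$. Choosing $m=\lceil n^s\rceil$, with $s$ and $\eta$ small enough in terms of $\theta$, gives
$$
\mathbb E\|\bar f_n-f_\nu\|_{L^2(\mu)}^2\le D(n^{-\theta})+C\big[\alpha(\lceil n^s\rceil)+n^{-s}\big].
$$

## 8. Example: necessity of the bandwidth condition

We first construct a sequence whose past and future are almost uncorrelated, but which repeats its values often.

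**Lemma 8.1.** *Let $c\in(0,\frac12]$, and let $n\ge1$ and $N\ge2n$ be integers. There is a strictly stationary $\rho$-mixing sequence $(V_t)$, uniform on an alphabet of $N$ letters, with $\rho(1)\le2\pi c$. There is also a random set $\mathcal R$ of letters such that*
$$
\mathbb E|\mathcal R|\le2n^{1-c},\qquad P(V_t\in\mathcal R)\ge\tfrac13\quad(1\le t\le n).
$$

*Proof.* Put $a=(n+1)^{-c}$ and $s=a/N$. Define a probability mass function $q=q_1+q_2$ on the positive integers by
$$
q_1(t)=\big(t^{-c}-(t+1)^{-c}\big)\mathbf 1_{\{t\le n\}},\qquad q_2(t)=as(1-s)^{t-1}.
$$
For $i\le n$, its tail $\bar q(i)=\sum_{t\ge i}q(t)$ equals $i^{-c}-a+a(1-s)^{i-1}$. Since $ns\le\frac12$,
$$
\tfrac12i^{-c}\le\bar q(i)\le i^{-c}\qquad(i\le n).\tag{13}
$$
The mean of $q$ is $\ell=\sum_ttq_1(t)+N\in[N,2N]$.

Call a stationary renewal process on $\mathbb Z$ with gap law $q$ a *clock*. Its renewal probability is constant once the time since the last renewal reaches $n$. That time, capped at $n$, is therefore a finite irreducible aperiodic Markov chain. Hence a clock is $\rho$-mixing.

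We next bound its coefficient $\rho(1)$. Let $1-i$ be the last renewal at or before time $0$, and let $j$ be the first renewal after time $0$. The pair $(i,j)$ has mass function $q(i+j-1)/\ell$, with marginals $\bar q(i)/\ell$ and $\bar q(j)/\ell$. The earlier gaps, the later gaps and this pair are mutually independent. Thus $\rho(1)$ is the maximal correlation of $i$ and $j$, which is the second singular value of the matrix
$$
\Gamma(i,j)=\frac{q(i+j-1)}{\sqrt{\bar q(i)\bar q(j)}}.
$$
Split $\Gamma=\Gamma_1+\Gamma_2$ according to $q=q_1+q_2$. The matrix $\Gamma_1$ has finitely many nonzero entries and $\Gamma_2$ has rank one, so $\rho(1)\le\|\Gamma_1\|$. For $t=i+j-1\le n$, we have $q_1(t)\le ct^{-1-c}$, and (13) gives $\bar q(i),\bar q(j)\ge t^{-c}/2$. Consequently,
$$
0\le\Gamma_1(i,j)\le\frac{2c}{i+j-1}.
$$
Hilbert's inequality gives $\|\Gamma_1\|\le2\pi c$.

Now give each letter an independent clock. Using fresh randomness at each time, choose $V_t$ uniformly among the letters whose clocks renew at $t$, or among all letters if there are none. By symmetry, $V_t$ is uniform. By Lemma 2.2, its $\rho$-coefficients are at most those of one clock.

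Let $\mathcal R$ consist of the letters whose clocks renew during $\{1,\dots,n\}$. Then
$$
\mathbb E|\mathcal R|=\frac N\ell\sum_{j\le n}\bar q(j)\le2n^{1-c},
$$
and for $1\le t\le n$,
$$
P(V_t\in\mathcal R)\ge1-(1-1/\ell)^N\ge1-e^{-1/2}>\tfrac13.\qquad∎
$$

*Proof of Theorem 4.2, (iii) ⇒ (i).* Suppose that (2) fails. Then $\liminf_nn^{1-c}h_n^d=0$ for every $c>0$. Put $c_k=2^{-k}$, $n_0=0$ and $\Lambda_0=1$. Inductively choose $n_k>n_{k-1}$ such that
$$
\Lambda_{k-1}^d\,n_k^{1-c_k}h_{n_k}^d\le1/k.\tag{14}
$$
Then choose an integer $b_k\ge\max\{2n_k,1/h_{n_k}\}$, and set $\Lambda_k=b_k\Lambda_{k-1}$.

Apply Lemma 8.1 with $c=c_k$, $n=n_k$ and the alphabet $\{0,\dots,b_k-1\}^d$, independently for each $k$. This gives sequences $(V_t^{(k)})$ and sets $\mathcal R_k$. Define
$$
X_t=\sum_{k\ge1}V_t^{(k)}/\Lambda_k.
$$
The digits of $X_t$ are independent and uniform, so $X_t$ is uniform on $[0,1]^d$. The sequence is strictly stationary. By Lemma 2.2, its coefficients satisfy $\rho(m)\le\sup_k\rho_k(m)$, where $\rho_k$ belongs to $V^{(k)}$. Each $\rho_k(m)$ tends to zero as $m\to\infty$, and $\rho_k(m)\le2\pi c_k$. Hence $(X_t)$ is $\rho$-mixing.

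Fix $R$ with $\int_{[-R,R]^d}G\ge\frac12$, and write $n=n_k$ and $h=h_{n_k}$. All points $X_t$ with $V_t^{(k)}\in\mathcal R_k$ lie in a union of $\Lambda_{k-1}^d|\mathcal R_k|$ closed cubes of side $1/\Lambda_k\le h$. Enlarge each cube by $Rh$ in every coordinate direction, and call the resulting union $W$. By Lemma 8.1 and (14),
$$
\mathbb E\int_Wp_n\ge\frac1{2n}\sum_{t=1}^nP(V_t^{(k)}\in\mathcal R_k)\ge\frac16,\qquad
\mathbb E\int_Wp\le\frac{2(2R+1)^d}k.
$$
Thus $\liminf_k\mathbb E\|p_{n_k}-p\|_{L^1}\ge\frac16$. Since the error is at most $2$, it does not tend to zero in probability. So (iii) fails. ∎

## 9. Conclusion

Strong mixing alone suffices for almost sure universal consistency in bounded regression, classification and density estimation, and standard rules achieve it without information about the dependence. For kernel density estimates, the exact price of allowing all strongly mixing sequences is that $nh_n^d\to\infty$ must be strengthened to (2). The corresponding exact ranges of $\lambda_n$ remain open, including whether a polynomially decaying sequence works for the hinge loss.

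## References

[1] T. M. Adams and A. B. Nobel. On density estimation from ergodic processes. *Ann. Probab.* 26 (1998), 794–804.

[2] H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum, Amsterdam, 1979.

[3] R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* 2 (2005), 107–144.

[4] H. Dehling. A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* 62 (1983), 39–42.

[5] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10 (1982), 689–701.

[6] L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* 11 (1983), 896–904.

[7] A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress.* Benjamin, 1973.

[8] L. Györfi, W. Härdle, P. Sarda and P. Vieu. *Nonparametric Curve Estimation from Time Series.* Springer, 1989.

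[9] L. Györfi and G. Lugosi. Kernel density estimation from ergodic sample is not universally consistent. *Comput. Statist. Data Anal.* 14 (1992), 437–442.

[10] L. Györfi and E. Masry. The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples. *IEEE Trans. Inform. Theory* 36 (1990), 531–539.

[11] L. Györfi, G. Morvai and S. Yakowitz. Limits to consistent on-line forecasting for ergodic time series. *IEEE Trans. Inform. Theory* 44 (1998), 886–892.

[12] I. A. Ibragimov. A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* 20 (1975), 135–141.

[13] A. B. Nobel. Limits to classification and regression estimation from ergodic processes. *Ann. Statist.* 27 (1999), 262–273.

[14] I. Steinwart, D. Hush and C. Scovel. Learning from dependent observations. *J. Multivariate Anal.* 100 (2009), 175–194.

[15] H. Sun and Q. Wu. Regularized least square regression with dependent samples. *Adv. Comput. Math.* 32 (2010), 175–189.

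[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16 (1971), 264–280.

[17] Y.-L. Xu and D.-R. Chen. Learning rates of regularized regression for exponentially strongly mixing sequence. *J. Statist. Plann. Inference* 138 (2008), 2180–2189.

[18] S. Yakowitz, L. Györfi, J. Kieffer and G. Morvai. Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences. *J. Multivariate Anal.* 71 (1999), 24–41.

[19] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.* 32 (2004), 56–85.
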